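# Non-Stationary Dynamic Pricing with General Links: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller serves $T$ consumers whose demand follows a generalized linear model (GLM) with a $d$-dimensional context. The parameters have $s$ stationary segments and design-adjusted variation $V$. Jiang and Zhao (2026) state that the minimax regret is of order $\sqrt{sdT}\wedge\{\sqrt{dT}+(dV)^{1/3}T^{2/3}\}$, up to logarithms, whenever the optimal price is unique and interior. We show that this rate fails in that generality, and we determine the correct one. The term $(dV)^{1/3}T^{2/3}$ must be replaced by $T\epsilon$, where $\epsilon^4\asymp(dV/T)\,\omega(\epsilon)^2$ and $\omega(\epsilon)$ is the largest distance between two $\epsilon$-optimal prices. On a price interval, the resulting exponents of $T$ are $2/3,\,5/7,\,8/11,\ldots$ and their limit $3/4$, and every one of them occurs. Logit demand for at most two units already produces $2/3$, $5/7$ and $3/4$. A new policy attains the lower bound up to a factor $\log^2T$ without knowing $s$ or $V$.

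*Keywords*: dynamic pricing, minimax lower bound, generalized linear model, irregular demand, variation budget, adaptivity

## 1 Introduction

A seller in a changing market must keep experimenting with prices, because old data go stale. For linear demand with bounded quadratic variation, Keskin and Zeevi (2017) showed that the resulting regret is of order $T^{2/3}$. Jiang and Zhao (2026), hereafter JZ, extend the problem to contextual GLMs and introduce a design-adjusted variation budget $V$. They propose an adaptive policy, MCP-DP, with stated regret

$$\widetilde O\big(\sqrt{sdT}\wedge\{\sqrt{dT}+(dV)^{1/3}T^{2/3}\}\big).\tag{1}$$

Their lower bound uses Gaussian linear demand. Their upper bound is stated for every canonical GLM with sub-Gaussian errors and a unique interior optimal price. We ask how far across GLMs the rate (1) extends.

It stops just beyond the logistic model. Suppose that a consumer may buy zero, one or two units. In a canonical GLM on $\{0,1,2\}$, the ratio

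$$Q=\frac{\mathbb P(y=1)^2}{\mathbb P(y=0)\,\mathbb P(y=2)}$$

depends on neither the price nor the context. It measures how much more the first unit is worth than the second. Fix $d$ and $V>0$, leave $s$ unrestricted, and allow a wide enough range of utilities. The minimax regret is then as follows, up to logarithms.

| Model | Worst revenue curve | Minimax regret |
|---|---|---|
| $Q<112$ | one quadratic peak | $T^{2/3}$ |
| $Q=112$ | one quartic peak | $T^{5/7}$ |
| $Q>112$ | two nearly equal peaks | $T^{3/4}$ |

The hard instances in all three rows satisfy every assumption of JZ.

### 1.1 List of Contributions

- We prove a minimax lower bound for general canonical GLMs and closed price sets (Theorem 2.1). Apart from constants, the model enters through a single function, the width of the set of near-optimal prices.
- We give a policy that attains this bound up to a factor $\log^2T$, simultaneously for all $s$ and $V$ (Theorem 3.1). It needs no curvature, uniqueness or eigenvalue condition.
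- We classify the exponents on a price interval and construct a GLM for each one (Section 4). We also find the optimal rate on a price grid, which differs from (1) even for linear and logistic demand.
- We show that Theorem 3.1 of JZ needs a curvature assumption. In the quartic example, no policy attains its variation term, and MCP-DP does not attain its stationary term. For linear and logistic demand with positive price sensitivity, our results confirm (1).

Section 2 sets up the problem and states the lower bound. Section 3 presents the policy, Section 4 computes rates for specific models, and Section 5 concludes. Proofs are in the supplement.

### 1.2 Related Literature

**Dynamic pricing with demand learning.** The closest works are JZ, Keskin and Zeevi (2017), and Zhao, Jiang, Yu and Chen (2026). Their upper bounds rely on the revenue loss being quadratic in the estimation error. In stationary markets, Zhao, Jiang and Yu (2026) obtain $\widetilde O(\sqrt{dT})$ regret without uniqueness of the optimal price, so the stationary rate does not reveal the dependence on the link found here. Wang, Chen and Simchi-Levi (2021) and Gong et al. (2026) study multimodal revenue in stationary markets. Feng and Rezaeimoghadam (2026) study drifting linear valuations with a known budget and a first-best benchmark.

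Our lower bound uses the uninformative price of Broder and Rusmevichientong (2012) and the product construction of JZ. The new part is the choice and analysis of the two hypotheses for an arbitrary revenue curve.

**Non-stationary bandits and optimization.** Curvature is known to affect dynamic regret. Besbes, Gur and Zeevi (2015) separate convex from strongly convex losses, and Huang and Wang (2025) obtain a related dichotomy under full feedback. Our $T^{3/4}$ endpoint is the quadratic-variation analogue of the finite-armed bound of Besbes, Gur and Zeevi (2014). Zhu et al. (2016) use a flatness modulus in stationary convex optimization.

Several parts of our policy come from earlier work:

- The random multiscale schedule follows Chen et al. (2019) and Wei and Luo (2021).
- Testing a main learner against dyadic challengers on separate rounds appears in Zhang (2026), for finitely many arms.
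- The probe price is a gap-reweighted design in the spirit of Abe and Long (1999) and Zhu et al. (2022).
- The update is the online Newton step of Hazan, Agarwal and Kale (2007), which Xu and Wang (2024) apply to pricing.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Positive constants $c,C$ may change between lines. They depend only on the GLM and on the quantities $l,u,\mathcal K,r_0,C_0$ introduced below. The symbol $\asymp$ denotes equality up to such constants. Throughout, $T\ge2$ and $1\le d\le T$.

## 2 Problem Formulation and Lower Bound

### 2.1 Model Setup

In round $t$, the seller sees $z_t\in\mathbb R^d$ and posts a price $p_t$ from a closed set $\mathcal P\subseteq[l,u]$, where $0<l<u$. The parameter is $\theta_t=(\alpha_t^\top,\beta_t^\top)^\top$. Put $Z_t=I_2\otimes z_t^\top$. The pair $\xi_t=(a_t,b_t)=Z_t\theta_t$ holds the consumer's utility and price sensitivity. Given the past, the context and the price, demand $y_t$ has density

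$$\exp\big[\{yv_t-\psi(v_t)\}/\phi\big],\qquad v_t=a_t-b_tp_t,$$

with respect to a fixed measure. The function $\psi:\mathbb R\to\mathbb R$ and the scale $\phi$ are known. Write $\mu=\psi'$. For $\xi=(a,b)$, the revenue and its gap are

$$r(p,\xi)=p\,\mu(a-bp),\qquad g(p,\xi)=\max_{p'\in\mathcal P}r(p',\xi)-r(p,\xi).$$

Fix a compact convex set $\mathcal K\subset\mathbb R^2$ of admissible pairs.

**Assumption 2.1.** (a) The contexts are i.i.d. on a compact subset $\mathcal Z$ of the unit ball. The sequence $\{\theta_t\}$ is deterministic and lies in a known compact convex set $\Theta$ with nonempty interior. Moreover, $(z^\top\alpha,z^\top\beta)\in\mathcal K$ for all $z\in\mathcal Z$ and $\theta\in\Theta$. (b) The matrix $\Sigma_z=\mathbb E z_tz_t^\top$ is positive definite, and the optimal price is unique in every round.

**Assumption 2.2.** We have $\psi\in C^3$ and $\psi''>0$. The errors $y_t-\mu(v_t)$ are conditionally sub-Gaussian with a fixed parameter.

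Assumption 2.1(b) keeps the hard instances inside the class of JZ. Our upper bound does not use it.

**Definition 2.1 (Price modulus).** For $\mathcal S\subset\mathbb R^2$, let

$$\omega_{\mathcal S}(\epsilon)=\sup\{|p-p'|:\ \xi\in\mathcal S,\ p,p'\in\mathcal P,\ g(p,\xi)\vee g(p',\xi)\le\epsilon\}.$$

Given $r_0>0$, let $\mathcal K^+$ be the closed $r_0$-neighborhood of $\mathcal K$. Let $\mathcal K^-$ consist of the points whose closed $r_0$-ball lies in $\mathcal K$. Write $\omega,\omega^+,\omega^-$ for the moduli of $\mathcal K,\mathcal K^+,\mathcal K^-$.

**Assumption 2.3.** For some $r_0,C_0>0$, the set $\mathcal K^-$ is nonempty and $\sqrt\epsilon\vee\omega^+(\epsilon)\le C_0\,\omega^-(\epsilon)$ for all $\epsilon\in(0,1]$.

This excludes models in which one price is strictly best throughout $\mathcal K$, and models whose modulus is determined by the very edge of $\mathcal K$. Section 4 verifies it in every example.

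### 2.2 Measures of Non-stationarity

We use the two measures of JZ. Let $\widetilde\Sigma_z=I_2\otimes\Sigma_z$, so that $\|\theta\|^2_{\widetilde\Sigma_z}=\mathbb E\|Z_t\theta\|^2$. Define

$$s_T=1+\sum_{t=2}^T\mathbb I\{\theta_t\ne\theta_{t-1}\},\qquad V_T=\sup_{1\le t_0<\dots<t_q\le T}\ \sum_{i=1}^q\|\theta_{t_i}-\theta_{t_{i-1}}\|_{\widetilde\Sigma_z}^2.$$

Let $\mathcal M(s,V)$ be the class of instances satisfying Assumption 2.1 with $s_T\le s$ and $V_T\le V$. The GLM, $\mathcal P$ and $\mathcal K$ are held fixed within this class.

### 2.3 Pricing Policies and Performance Metric

A policy chooses $p_t$ from past observations, $z_t$ and private randomness. Its regret is $R_T=\sum_tg(p_t,\xi_t)$. The minimax regret is

$$\mathcal R(s,V)=\inf_\pi\sup_{\mathcal M(s,V)}\mathbb ER_T.$$

The policies in this infimum may know $s$ and $V$.

### 2.4 Minimax Lower Bound

Set $\rho(0)=0$, and for $x>0$ set

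$$\rho(x)=\sup\{\epsilon\in(0,1]:\ \epsilon^4\le x\,\omega(\epsilon)^2\}.$$

The optimal regret per round will be

$$\epsilon_*=1\wedge\sqrt{sd/T}\wedge\big\{\sqrt{d/T}\vee\rho(dV/T)\big\}.\tag{2}$$

**Theorem 2.1 (Minimax lower bound).** Under Assumptions 2.2 and 2.3, for every integer $s\ge1$ and every $V\ge0$,

$$\mathcal R(s,V)\ge c\,T\epsilon_*.$$

To see where (2) comes from, take two $\epsilon$-optimal prices at distance $\omega(\epsilon)$. Rotating the demand curve about their midpoint by an amount of order $\epsilon/\omega(\epsilon)$ decides which side is better. At near-optimal prices, the direction of rotation stays hidden for about $\epsilon^{-2}$ observations. With $d$ consumer types, the environment redraws the directions every $d/\epsilon^2$ rounds. This costs the seller order $\epsilon$ per round and uses variation of order $T\epsilon^4/\{d\,\omega(\epsilon)^2\}$.

The main technical point is that distant prices cannot reveal the direction more cheaply. The following lemma shows this. It also drives the upper bound.

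**Lemma 2.1.** Under Assumptions 2.2 and 2.3, let $p^*$ be optimal for $\xi\in\mathcal K$. For all $p\in\mathcal P$ and $\epsilon\in(0,1]$,

$$(p-p^*)^2\le C\,\omega(\epsilon)^2\{1+g(p,\xi)/\epsilon\}.$$

Consequently, $\omega(\epsilon')^2\le C(\epsilon'/\epsilon)\,\omega(\epsilon)^2$ whenever $\epsilon\le\epsilon'\le1$.

## 3 A Multiscale Challenger Based Algorithm

### 3.1 Algorithm Overview

The policy runs in epochs. Each epoch has an incumbent learner and randomly scheduled challengers. Consumers are split at random among them, and the epoch ends when a challenger earns clearly more than the incumbent.

Every learner is a copy of the subroutine $\mathrm{Probe}(n)$ of Section 3.2. For a large constant $C_H$, put

$$L=\lceil\log_2T\rceil+4,\qquad H(n)=C_HL^2\sqrt{dn}.$$

There are $L$ *lanes*: one for the incumbent, and one for each power of two below $8T$.

**Algorithm 1.** For epochs $j=1,2,\ldots$, until round $T$:

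1. Let $n_j$ be the smallest power of two that is at least $4T/j$. Plan an epoch of $n_j$ rounds and start a fresh incumbent $\mathrm{Probe}(n_j)$.
2. Schedule each dyadic subinterval $I$ of the planned epoch independently, with probability $\sqrt{|I|/n_j}$. A scheduled $I$ runs a fresh challenger $\mathrm{Probe}(|I|)$ during $I$, in the lane for length $|I|$. Its score $S_I$ starts at zero.
3. In each round, draw a lane uniformly. If it holds a running learner, that learner sets the price and updates. Otherwise the incumbent sets the price and does not update.
4. For each running challenger $I$, add $Lp_ty_t$ to $S_I$ if its lane was drawn. Subtract $Lp_ty_t$ if the incumbent's lane was drawn.
5. If $S_I\le-H(|I|)$, retire that challenger. If $S_I\ge H(|I|)$, it *wins*. End the epoch at the first win or after $n_j$ rounds.

### 3.2 The Probing Subroutine

The subroutine mixes the greedy price with one probe price, chosen to maximize squared distance per unit of estimated loss. It uses a large constant $\lambda$ and a small constant $\gamma$. By John's ellipsoid theorem, we can choose $A_0\succ0$ with

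$$\Theta-\Theta\subseteq\{x:\|x\|_{A_0}\le1\}\subseteq\sqrt{2d}\,(\Theta-\Theta).\tag{3}$$

**Algorithm 2: $\mathrm{Probe}(n)$.** Set $\epsilon_n=1\wedge L\sqrt{d/n}$ and $A=A_0$, and take any $\widehat\theta\in\Theta$.

*Pricing.* Let $\widehat\xi=(\widehat a,\widehat b)=Z_t\widehat\theta$, and let $p_0$ be optimal for $\widehat\xi$. Set

$$p_1\in\arg\max_{p\in\mathcal P}\frac{(p-p_0)^2}{\epsilon_n+g(p,\widehat\xi)},\quad h=p_1-p_0,\quad q=\frac{\epsilon_n}{2\{\epsilon_n+g(p_1,\widehat\xi)\}},\quad w=qh^2.$$

Post $p_1$ with probability $q$, and $p_0$ otherwise.

*Updating.* After posting $p$, put $G=\{\mu(\widehat a-\widehat bp)-y_t\}\,U$, where

$$U=\begin{cases}\{\lambda w(1,-p_0)^\top+(0,qh)^\top\}/(1-q),&p=p_0,\\ (0,-h)^\top,&p=p_1.\end{cases}$$

Let $\nabla=Z_t^\top G$ and replace $A$ by $A+\nabla\nabla^\top$. Then replace $\widehat\theta$ by the $\|\cdot\|_A$-projection of $\widehat\theta-\gamma^{-1}A^{-1}\nabla$ onto $\Theta$.

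The vector $G$ differs from the likelihood gradient. It gives the level of demand the same small weight $w$ as the slope, and Lemma 2.1 gives $w\le C\omega(\epsilon_n)^2$. This lets the learner tolerate as much drift as the lower bound allows.

Let $\mathbb E_t$ condition on the current epoch's schedule and on all rounds before $t$. A learner's *proposal regret* is the $\mathbb E_t$-expected gap of the price it would post if selected in round $t$.

**Proposition 3.1.** Suppose that Assumptions 2.1(a), 2.2 and 2.3 hold. Let $\mathrm{Probe}(n)$ run for at most $n$ consecutive rounds, possibly ending at a stopping time. Suppose it updates in each round with probability $1/L$, independently of the past and the context. Suppose also that

$$\omega(\epsilon_n)^2\,\|\theta_t-\theta_{t'}\|^2_{\widetilde\Sigma_z}\le C\epsilon_n^2\tag{4}$$

for all rounds $t,t'$ of the run. Then, with probability at least $1-2^{-4L}$, its total proposal regret is at most $C'L\sqrt{dn}$.

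### 3.3 Upper Bound Results

**Theorem 3.1.** Suppose that Assumptions 2.1(a), 2.2 and 2.3 hold. For suitable constants $\lambda,\gamma,C_H$, Algorithm 1 satisfies

$$\mathbb ER_T\le C(\log T)^2\,T\epsilon_*,$$

where $\epsilon_*$ is evaluated at $(s_T,V_T)$. Hence $\mathcal R(s,V)$ equals $T\epsilon_*$ up to a factor $O(\log^2T)$.

**A Sketch of Proof.** Split the horizon into $O(k)$ nearly stationary pieces, where $k\asymp T\epsilon_*^2/d$. A dyadic interval within a piece on which the incumbent loses heavily produces a win if it is scheduled. This bounds the regret of epoch $j$ by a multiple of $H(n_j)$, plus a charge for each piece it meets. Once $j\ge 8k$, a win inside the epoch's first piece is unlikely. The expected number of epochs is therefore $O(k)$. Section S.4 gives the full argument.

## 4 Rates for Specific Demand Models

### 4.1 Price Intervals

In the *interval setting*, $\mathcal P=[l,u]$, $b>0$ on $\mathcal K$, and all optimal prices of all $\xi\in\mathcal K$ lie in $(l,u)$.

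Put $m(\xi)=\infty$ if $\xi$ has several optimal prices. Otherwise, let $m(\xi)$ be the order of the zero of $g(\cdot,\xi)$ at the optimal price. This order is finite and even, because $\psi$ is a scaled log-Laplace transform and hence analytic. Let $m=\sup_{\xi\in\mathcal K}m(\xi)$.

**Corollary 4.1.** In the interval setting, suppose that Assumption 2.2 holds and that $m$ is attained in the interior of $\mathcal K$. Then Assumption 2.3 holds and $\omega(\epsilon)\asymp\epsilon^{1/m}$. Up to a factor $O(\log^2T)$, the minimax regret is

$$T\wedge\sqrt{sdT}\wedge\big\{\sqrt{dT}+(dV)^{\kappa}T^{1-\kappa}\big\},\qquad\kappa=\frac{m}{4m-2},$$

with $\kappa=1/4$ when $m=\infty$.

The order can be read from $\Phi(v)=v+\mu(v)/\mu'(v)$, an analogue of the virtual value of Myerson (1981). With $v=a-bp$,

$$\partial_pr(p,\xi)=\mu'(v)\{\Phi(v)-a\}.\tag{5}$$

Linear demand has $\Phi(v)=2v$, and logistic demand has $\Phi(v)=v+1+e^v$. Both give $m=2$ and the rate (1).

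**Proposition 4.1 (Two units).** For each canonical GLM with support $\{0,1,2\}$, there is a number $a_0$ with the following property. Let $\mathcal K\subset\{b>0\}$ be a rectangle whose interior meets $\{a=a_0\}$, and let $(l,u)$ contain all its unconstrained optimal prices. Then $m=2$ if $Q<112$, $m=4$ if $Q=112$, and $m=\infty$ if $Q>112$. In each case, $m$ is attained in the interior of $\mathcal K$.

**Proposition 4.2 (Every order occurs).** For each $n\ge1$, there is a canonical GLM on $n+1$ nonnegative quantities that satisfies the conditions of Corollary 4.1 with $m=2n$, for suitable $\mathcal P$ and $\mathcal K$. Its exponent of $T$ is $(3n-1)/(4n-1)$.

Finite orders above two occur at special links. In contrast, $m=\infty$ holds on an open set of two-unit models.

### 4.2 Consequences for MCP-DP

Call a policy *separated* if it has three properties. It declares whether a round is an experiment before drawing the price. In an experiment, the price has conditional variance at least a fixed $v_0>0$. Demands observed outside experiments are never used.

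MCP-DP is separated, since its estimates and tests use only rounds with uniform prices or perturbations of fixed size.

**Proposition 4.3.** Under the conditions of Corollary 4.1 with $m<\infty$, every separated policy satisfies

$$\sup_{\mathcal M(1,0)}\mathbb ER_T\ge c\,T(d/T)^{m/(3m-2)},$$

where $c$ also depends on $v_0$.

**Remark 4.1 (An explicit counterexample).** Take

$$\psi(v)=\log(1+28e^v+7e^{2v}),\qquad\phi=1,\qquad\mathcal P=[5,7],$$

and let $\mathcal K$ be a small square centered at $(6,1)$. Section S.5 shows that $m=4$ and that the optimal price is unique and interior throughout $\mathcal K$. Our hard instances therefore satisfy Assumptions 2.1–2.3 of JZ.

With $d=V=1$ and $s=T$, every policy has worst-case regret $\Omega(T^{5/7})$. MCP-DP has worst-case regret $\Omega(T^{3/5})$ even without changes. Since $R_T\le CT$, each statement contradicts the high-probability bound in their Theorem 3.1.

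The step that fails is the deduction of a Lipschitz optimal price from uniqueness. Berge's theorem gives only continuity, and here $|p^*(a,1)-6|\asymp|a-6|^{1/3}$. That step is valid when $m=2$.

### 4.3 Price Grids

**Corollary 4.2.** Take a model satisfying Corollary 4.1 with $m=2$. Restrict both the seller and the benchmark to $\mathcal P=[l,u]\cap\Delta\mathbb Z$. Uniformly over small $\Delta>0$, and up to a factor $O(\log^2T)$, the minimax regret is

$$T\wedge\sqrt{sdT}\wedge\big\{\sqrt{dT}+(dV)^{1/3}T^{2/3}+\Delta^{1/2}(dV)^{1/4}T^{3/4}\big\}.$$

The last term dominates the variation term of (1) once $\Delta>(dV/T)^{1/6}$.

## 5 Conclusion

Under our assumptions, the rate $\sqrt{sdT}$ for abrupt changes is the same for all links. The rate under a variation budget depends on the link through the price modulus. In the setting of Corollary 4.1, the exponent $2/3$ is correct exactly when every revenue curve has a unique maximizer with a nonzero second derivative. Adaptation costs at most logarithmic factors in all these cases.

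Our upper bound holds in expectation, and we have not optimized its logarithmic factor. Models whose modulus is determined by the edge of $\mathcal K$ are not covered.

# Supplementary Material

## S.1 Proof of Lemma 2.1

We use three elementary facts for pairs in $\mathcal K^+$. First, the mixed derivative of $r$ is bounded, so

$$\big|\{r(p,\xi)-r(p',\xi)\}-\{r(p,\xi')-r(p',\xi')\}\big|\le C_1|p-p'|\,\|\xi-\xi'\|.\tag{S.1}$$

Second, define the *rotation* of $\xi$ about $\bar p$ by $\xi^\tau=\xi-\tau(\bar p,1)$. It adds $\tau(p-\bar p)$ to the index $a-bp$. Since $p\mu'$ is bounded below, there is $c_1>0$ such that

$$r(p,\xi^\tau)-r(p,\xi)=K\tau(p-\bar p)\quad\text{for some }K=K(p,\xi,\tau,\bar p)\ge c_1.\tag{S.2}$$

Third, the Kullback–Leibler divergence between the demand laws at indices $v$ and $v'$ is

$$\{\psi(v')-\psi(v)-\psi'(v)(v'-v)\}/\phi\le C(v-v')^2.\tag{S.3}$$

The next lemma replaces Lipschitz continuity of the optimal price.

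**Lemma S.1.** Let $p,p'$ be optimal for $\xi,\xi'\in\mathcal K^+$, and put $\bar\omega=\omega^+(\epsilon)$. Then

$$|p-p'|\le\bar\omega\,\{1+2C_1\bar\omega\|\xi-\xi'\|/\epsilon\}.$$

*Proof.* By subdividing the segment from $\xi$ to $\xi'$, it suffices to show that $|p-p'|\le\bar\omega$ when $\|\xi-\xi'\|\le\epsilon/(2C_1\bar\omega)$.

Let $\tilde p$ be optimal at some point of this segment. If $|\tilde p-p|\le2\bar\omega$, then (S.1) gives $g(\tilde p,\xi)\le\epsilon$, so in fact $|\tilde p-p|\le\bar\omega$.

Consider the points of the segment that have an optimal price within $\bar\omega$ of $p$, and those that have one at distance at least $2\bar\omega$. Both sets are closed, and they cover the segment. They are disjoint: the optimal prices at one point lie within $\bar\omega$ of each other, so at a point of the first set they are all within $2\bar\omega$ of $p$, hence within $\bar\omega$. The first set contains $\xi$. By connectedness it is the whole segment, and $|p-p'|\le\bar\omega$. ∎

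Now put $h=|p-p^*|$ and $g=g(p,\xi)$. If $g\le\epsilon$, then $h\le\omega(\epsilon)$ and we are done. Otherwise, rotate $\xi$ about the midpoint of $p$ and $p^*$ by $\tau=4g/\{c_1(p-p^*)\}$.

If $\|\xi^\tau-\xi\|>r_0$, then $h\le Cg$. Assumption 2.3 then gives $h^2\le Cug\le C\omega(\epsilon)^2g/\epsilon$.

Otherwise $\xi^\tau\in\mathcal K^+$. By (S.2), the price $p$ now earns at least $r(p^*,\xi)+g$. Prices on the side of the midpoint containing $p^*$ earn at most $r(p^*,\xi)$. The optimal price has therefore moved by at least $h/2$, and Lemma S.1 gives

$$h/2\le\bar\omega+C\bar\omega^2g/(h\epsilon).$$

Thus $h\le4\bar\omega$ or $h^2\le C\bar\omega^2g/\epsilon$. Since $\bar\omega\le C_0\omega(\epsilon)$, the first claim follows. Applying it to $\epsilon'$-optimal prices gives the second. ∎

## S.2 Proof of Theorem 2.1

**Step 0: Two hypotheses.** We show that for every sufficiently small $\epsilon$, there are a number $\bar p$ and pairs $\xi^+,\xi^-\in\mathcal K$ with unique optimal prices such that:

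- (a) $\|\xi^+-\xi^-\|\le C\epsilon/\omega(\epsilon)$;
- (b) $g(p,\xi^+)\ge\epsilon$ for $p\le\bar p$, and $g(p,\xi^-)\ge\epsilon$ for $p\ge\bar p$;
- (c) at each price $p$, the divergence from the demand law of $\xi^+$ to that of $\xi^-$ is at most $C\epsilon\{\epsilon+g(p,\xi^+)\}$.

By compactness, some $\xi\in\mathcal K^-$ has two $\epsilon$-optimal prices at distance $\omega^-(\epsilon)$. Let $\bar p$ be their midpoint. Let $\xi^\pm$ be the rotations of $\xi$ about $\bar p$ by $\pm\tau$, where $\tau=6\epsilon/\{c_1\omega^-(\epsilon)\}$. Assumption 2.3 gives (a). It also gives $\tau\le C\sqrt\epsilon$, so both pairs are interior to $\mathcal K$ for small $\epsilon$.

Under $\xi^+$, the larger of the two prices gains at least $3\epsilon$ by (S.2), and no price $p\le\bar p$ gains anything. The situation under $\xi^-$ is symmetric. This proves (b) with $2\epsilon$ in place of $\epsilon$.

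The optimal prices of $\xi$ lie within $\omega(\epsilon)$ of $\bar p$. By Lemma S.1, those of $\xi^+$ lie within $C\omega(\epsilon)$ of $\bar p$. Lemma 2.1 at $\xi^+$ therefore gives

$$(p-\bar p)^2\le C\omega(\epsilon)^2\{1+g(p,\xi^+)/\epsilon\}.$$

The two indices differ by $2\tau(p-\bar p)$, so (S.3) proves (c).

It remains to obtain uniqueness. The function $\xi\mapsto\max_pr(p,\xi)$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its gradient equals $p\mu'(a-bp)(1,-p)$ for every optimal $p$, and this vector determines $p$. An arbitrarily small perturbation of $\xi^\pm$ thus makes their optimal prices unique. By uniform continuity in $p$, properties (a)–(c) survive with adjusted constants.

**Step 1: Lower bound construction.** Put $\epsilon=\eta\epsilon_*$ for a small constant $\eta\le1/2$, and put $k=\lceil T\epsilon_*^2/d\rceil$. Then $k\le s\wedge T$. Split the horizon into $k$ segments, of lengths $N_j\le2T/k$.

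Draw contexts uniformly from the basis vectors $e_1,\ldots,e_d$, and let $\Theta=\{\theta:(\alpha_i,\beta_i)\in\mathcal K\text{ for all }i\}$. For $\zeta\in\{+,-\}^{k\times d}$, set $(\alpha_i,\beta_i)=\xi^{\zeta_{ji}}$ on segment $j$. These instances satisfy Assumption 2.1 and have $s_T\le s$.

**Step 2: The variation budget.** If $k=1$, then $V_T=0$. If $k\ge2$, then $\epsilon_*>\sqrt{d/T}$, so $\epsilon_*\le\rho(dV/T)$. Hence some $\epsilon'\in[\epsilon_*/2,1]$ satisfies $\epsilon'^4/\omega(\epsilon')^2\le dV/T$. Lemma 2.1 then gives $\epsilon^4/\omega(\epsilon)^2\le C\eta^3dV/T$.

Any partition has at most $k-1$ nonzero increments, and $\Sigma_z=I_d/d$. By (a), for small $\eta$,

$$V_T\le(k-1)\|\xi^+-\xi^-\|^2\le\frac{CT}{\eta^2d}\cdot\frac{\epsilon^4}{\omega(\epsilon)^2}\le C\eta V\le V.$$

**Step 3: Assouad reduction.** Let $R_{ji}(\zeta)$ be the expected regret from the rounds of segment $j$ with context $e_i$. Let $\zeta$ and $\zeta'$ differ only at $(j,i)$, with $\zeta_{ji}=+$. We claim that

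$$R_{ji}(\zeta)+R_{ji}(\zeta')\ge\epsilon N_j/(2d).\tag{S.4}$$

We may assume that $R_{ji}(\zeta)\le\epsilon N_j/d$. For small $\eta$, the chain rule and (c) give

$$\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta'})\le C\epsilon\{\epsilon N_j/d+R_{ji}(\zeta)\}\le C\epsilon^2T/(kd)\le C\eta^2\le1/2.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Since $z_t$ is independent of the past, every round $t$ of segment $j$ satisfies

$$\mathbb P_\zeta(p_t\le\bar p\mid z_t=e_i)+\mathbb P_{\zeta'}(p_t>\bar p\mid z_t=e_i)\ge1/2.$$

With (b), this proves (S.4). Averaging over $\zeta$ and summing over $(j,i)$ gives expected regret at least $\epsilon T/4$. ∎

## S.3 Proof of Proposition 3.1

If $L\sqrt{d/n}>1$, the trivial bound $Cn$ suffices. So let $\epsilon=\epsilon_n=L\sqrt{d/n}$. In Steps 1 and 2, fix the past and the context. Write $\xi=\xi_t$, $\delta=(\delta_a,\delta_b)=\widehat\xi-\xi$ and $\widehat g=g(\cdot,\widehat\xi)$. Assumption 2.3 forces $|\mathcal P|\ge2$, so $w>0$.

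**Step 1: Regret is controlled by weighted error.** The choice of $p_1$ gives $(p-p_0)^2\le2w\{\epsilon+\widehat g(p)\}/\epsilon$ for all $p\in\mathcal P$. Let $p^*$ be optimal for $\xi$. By (S.1) and Young's inequality,

$$g(p_0,\xi)\le-\widehat g(p^*)+\frac{\epsilon(p^*-p_0)^2}{2w}+\frac{C_1^2w\|\delta\|^2}{2\epsilon}\le\epsilon+\frac{Cw\|\delta\|^2}{\epsilon}.$$

Also by (S.1),

$$q\{g(p_1,\xi)-g(p_0,\xi)\}\le q\widehat g(p_1)+C_1q|h|\|\delta\|\le\epsilon/2+C_1\sqrt w\|\delta\|.$$

After averaging over the context, the proposal regret is at most

$$C\{\epsilon+\mathbb E_t[w\|\delta\|^2]/\epsilon\}.\tag{S.5}$$

**Step 2: The mean update points along the error.** The mean residual at price $p$ is $e(p)=M(p)(\delta_a-\delta_bp)$, where

$$M(p)=\int_0^1\mu'\{a+x\delta_a-(b+x\delta_b)p\}\,dx.$$

The function $M$ takes values in $[c,C]$ and is $C$-Lipschitz. Put $x_0=\delta_a-\delta_bp_0$. Conditional on an update,

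$$\mathbb EG=w\Big\{\lambda e(p_0)(1,-p_0)^\top+\frac{e(p_0)-e(p_1)}h(0,1)^\top\Big\},$$

and

$$\frac{e(p_0)-e(p_1)}h=M(p_1)\delta_b+x_0\frac{M(p_0)-M(p_1)}h.$$

Thus $\langle\mathbb EG,\delta\rangle\ge w(c\lambda x_0^2+c\delta_b^2-C|x_0\delta_b|)$. Fix $\lambda$ large. These formulas and the definition of $U$ give

$$\langle\mathbb EG,\delta\rangle\ge cw\|\delta\|^2,\quad\|\mathbb EG\|\le Cw\|\delta\|,\quad\|U\|\le C,\quad\mathbb E\|U\|^2\le Cw.\tag{S.6}$$

**Step 3: The online Newton inequality.** Let $\theta$ be the true parameter in the first round of the run. Put $X_t=\langle\nabla,\widehat\theta-\theta\rangle$ in update rounds and $X_t=0$ in other rounds. Let $Y_t=\gamma X_t-\gamma^2X_t^2/2$.

With primes denoting updated values, the projection satisfies

$$\|\widehat\theta'-\theta\|_{A'}^2\le\|\widehat\theta-\theta\|_A^2+X_t^2-2X_t/\gamma+\gamma^{-2}\|\nabla\|^2_{A'^{-1}}.$$

Moreover, $\|\nabla\|^2_{A'^{-1}}=1-\det A/\det A'\le\log(\det A'/\det A)$. By (3), the initial squared distance is at most one, and $\|\nabla\|_{A_0^{-1}}\le C\sqrt d\|G\|$. Summing gives

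$$\sum_tY_t\le\gamma^2/2+d\log\Big(1+C\sum_t\|G_t\|^2\Big)\le CdL.\tag{S.7}$$

The last inequality holds when all residuals are at most $C\sqrt L$ in absolute value. This event has probability at least $1-2^{-4L-1}$.

**Step 4: Concentration.** Put $\chi=Z_t(\theta_t-\theta)$. In an update round, $X_t$ equals the residual times $\langle U,\delta+\chi\rangle$. The second factor is bounded. Given the price, the residual is sub-Gaussian with bounded mean.

We use the inequality $e^{-x+x^2/2}\le1-x+Cx^2e^{x^2}$, valid for all real $x$. Conditional on the context and on an update, (S.6) gives, for small $\gamma$,

$$\mathbb Ee^{-Y_t}\le1-\gamma\langle\mathbb EG,\delta+\chi\rangle+C\gamma^2w(\|\delta\|^2+\|\chi\|^2)\le1-cw\|\delta\|^2+Cw\|\chi\|^2.$$

Lemma 2.1 gives $w\le C\omega(\epsilon)^2$, so (4) yields $\mathbb E_t[w\|\chi\|^2]\le C\epsilon^2$. Therefore

$$\exp\Big[\sum_{t'\le t}\big\{-Y_{t'}+\big(c\,\mathbb E_{t'}[w\|\delta\|^2]-C\epsilon^2\big)/L\big\}\Big]$$

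is a supermartingale. By Ville's inequality, it stays below $2^{4L+1}$ with probability at least $1-2^{-4L-1}$. Together with (S.7), this gives

$$\sum_t\mathbb E_t[w\|\delta\|^2]\le C(n\epsilon^2+dL^2).$$

By (S.5), the total proposal regret is at most $C(n\epsilon+dL^2/\epsilon)\le C'L\sqrt{dn}$. ∎

## S.4 Proof of Theorem 3.1

We may assume that $\epsilon_*\le1/2$. Put $n_*=d/\epsilon_*^2$ and $k=\lceil T/n_*\rceil$. Since $\epsilon_*\ge\sqrt{d/T}$, we have $k\le2T/n_*$.

**Step 1: Partition the horizon.** If $\epsilon_*=\sqrt{s_Td/T}$, begin with the $k=s_T$ stationary segments.

Otherwise $\epsilon_*\ge\rho(dV_T/T)$, so $(2\epsilon_*)^4>(dV_T/T)\,\omega(2\epsilon_*)^2$. It follows that $V_T/k\le16\epsilon_*^2/\omega(\epsilon_*)^2$. Start a new interval whenever the squared $\widetilde\Sigma_z$-distance from the current interval's first parameter exceeds $V_T/k$. This creates at most $k$ intervals, each of squared diameter at most $4V_T/k$.

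In either case, subdivide to obtain at most $3k$ *pieces*, each of length at most $n_*$. For $n\le n_*$, we have $\epsilon_n\ge\epsilon_*$. Lemma 2.1 then gives $\omega(\epsilon_n)^2\le C(\epsilon_n/\epsilon_*)\omega(\epsilon_*)^2$, so (4) holds within every piece.

**Step 2: The good event.** Condition on the history before an epoch, and write $n=n_j$. For the analysis, continue the epoch to its planned end or to round $T$, ignoring wins. Let $t_1$ be its actual last round.

Let $g_t$ and $g_t^I$ be the proposal regrets of the incumbent and of challenger $I$, and put $D(I)=\sum_{t\in I}g_t$. The incumbent learns only from its own lane. Hence the sequence $\{g_t\}$ is independent of the schedule.

Let $P$ be the part of the planned epoch that lies in its first piece. Define $\mathcal E$ as the event on which the following hold:

- (i) While challenger $I$ runs, $S_I$ stays within $H(|I|)/4$ of the running sum of $g_t-g^I_t$.
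- (ii) Every challenger whose interval $I$ lies in one piece has $\sum_tg_t^I\le H(|I|)/4$.
- (iii) If $n\le n_*$, then $D(P)\le H(n)/(16L)$.

A score increment has conditional mean $g_t-g_t^I$ and sub-Gaussian parameter at most $CL$. For large $C_H$, statement (i) therefore fails for a given pair $(I,t)$ with probability at most $2^{-4L}$. Proposition 3.1 gives the same bound for each learner in (ii) and (iii). There are at most $2^{2L}$ pairs and $2^L$ learners. Thus $\mathbb P(\mathcal E^c)\le2^{-L}\le1/(16T)$, and $\mathcal E^c$ contributes at most $C$ to the epoch's expected regret.

**Step 3: Regret from challengers.** The conditional expected regret in round $t$ is

$$g_t+L^{-1}\sum_{I\text{ running}}(g_t^I-g_t).$$

Before a challenger's last round, its score exceeds $-H(|I|)$. On $\mathcal E$, its sum of $g_t^I-g_t$ is therefore at most $2H(|I|)$.

Interval $I$ is scheduled with probability $q_I=H(|I|)/H(n)$. For each dyadic length $\ell$, we have $\sum_{|I|=\ell}q_IH(\ell)=H(n)$. Summing over at most $L$ lengths, the challengers add at most $2H(n)$ in expectation.

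**Step 4: Regret from the incumbent.** Call a dyadic interval $I$ *heavy* if it lies in one piece and $D(I)>2H(|I|)$. Singletons are not heavy when $C_H$ is large.

On $\mathcal E$, a scheduled heavy interval is never retired, because its score stays at least $-H(|I|)/2$. Its final score exceeds $H(|I|)$. So the epoch ends no later than the end of that interval.

Let $W$ be the sum of $H(|I|)$ over the heavy intervals that end before $t_1$. Condition on $\{g_t\}$, and order the heavy intervals by right endpoint. On $\mathcal E$, those counted in $W$ precede the first scheduled one. By independence,

$$\mathbb E[W\,\mathbb I_{\mathcal E}\mid\{g_t\}]\le H(n)\sum_{I\text{ heavy}}q_I\prod_{\substack{I'\text{ heavy}\\I'\text{ before }I}}(1-q_{I'})\le H(n).$$

Now intersect the epoch's rounds before $t_1$ with one piece, and split the result into maximal dyadic intervals. There are at most two of each length, so their thresholds sum to at most $7H(n_*)$. Keep bisecting heavy intervals until none remains. Each resulting interval satisfies $D(I)\le2H(|I|)$, and is either maximal or a child of a heavy interval.

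If the epoch meets $K_j$ pieces, it follows that

$$\sum_{t\le t_1}g_t\le C+14K_jH(n_*)+4W.$$

With Step 3, the conditional expected regret of epoch $j$ is at most

$$C\{H(n_j)+H(n_*)\,\mathbb EK_j\}.\tag{S.8}$$

**Step 5: The number of epochs.** Call an epoch *premature* if $n\le n_*$ and it ends by a win inside $P$. On $\mathcal E$, such a win by $I$ requires $H(|I|)\le2D(I\cap P)$. Fix a sequence $\{g_t\}$ satisfying (iii). Each round lies in at most $L$ dyadic intervals, so the probability that some such $I$ is scheduled is at most

$$\sum_I2D(I\cap P)/H(n)\le2LD(P)/H(n)\le1/8.$$

Each epoch is therefore premature with conditional probability at most $1/4$.

Let $J$ be the number of epochs. Every epoch that is not premature belongs to one of four groups:

- It is the last epoch.
- It meets several pieces. There are at most $3k-1$ of these.
- It has $n_j>n_*$. Since $n_j<8T/j$, there are at most $8k$ of these.
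- It reaches its planned length, which is at least $4T/J$. There are at most $J/4$ of these.

Hence $\mathbb EJ\le11k+\mathbb EJ/2$, and so $\mathbb EJ\le22k$.

**Step 6: Close the argument.** We have $\sum_{j\le J}H(n_j)\le CL^2\sqrt{dTJ}$ and $\sum_{j\le J}K_j\le J+3k$. Summing (S.8) and applying Jensen's inequality gives

$$\mathbb ER_T\le CL^2\big(\sqrt{dTk}+k\sqrt{dn_*}\big)\le CL^2\,T\epsilon_*.\qquad∎$$

## S.5 Technical Details in Section 4

**Lemma S.2.** Let $\mathcal P=[l,u]$. Suppose that $\xi_0=(a_0,b_0)$ has $b_0>0$ and a unique optimal price $p_0$, which is interior and of order $m_0$. Then every $\xi$ near $\xi_0$ has a unique interior optimal price $p^*$. Moreover, $g(p,\xi)\ge c|p-p^*|^{m_0}$ on $[l,u]$, uniformly over these $\xi$.

*Proof.* Put $v_*=a_0-b_0p_0$. By (5), the Taylor series of $\Phi-a_0$ at $v_*$ begins with a positive multiple of $(v-v_*)^{m_0-1}$. Thus $\Phi'(v)\ge c|v-v_*|^{m_0-2}$ near $v_*$. Integrating gives

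$$\Phi(v)-\Phi(v')\ge c(v-v')^{m_0-1}\quad\text{for }v\ge v'\text{ near }v_*.$$

Fix a small interval around $p_0$. For $\xi$ near $\xi_0$, gaps outside this interval are bounded below. Any optimal $p^*$ therefore lies inside it and satisfies $\Phi(a-bp^*)=a$. On this interval, (5) gives

$$-\operatorname{sign}(p-p^*)\,\partial_pr\ge c|p-p^*|^{m_0-1}.$$

Integrating proves the lemma. ∎

**Proof of Corollary 4.1.** Choose $r_0$ so small that $\mathcal K^-$ contains a point attaining $m$. That point gives $\omega^-(\epsilon)\ge c\epsilon^{1/m}$.

If $m=\infty$, then $\omega^+\le u-l$ is the matching upper bound. If $m<\infty$, cover $\mathcal K$ by finitely many neighborhoods from Lemma S.2, and shrink $r_0$ so that they cover $\mathcal K^+$. This gives $\omega^+(\epsilon)\le C\epsilon^{1/m}$.

Assumption 2.3 follows, and $\rho(x)\asymp1\wedge x^\kappa$. Theorems 2.1 and 3.1 finish the proof. ∎

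**Proof of Proposition 4.1.** Rescaling and translating the index do not affect the claim. We may therefore take $\phi=1$ and

$$\psi(v)=\log(1+Qe^v/2+Qe^{2v}/4).$$

With $x=e^v/(1+e^v)$, direct calculation gives

$$\frac1\mu=\frac12+\frac{2e^{-v}}Q+\frac{Q-4}{2Q(1+e^v)},\qquad\Big(\frac1\mu\Big)''=\frac{e^{-v}}{2Q}\big\{4-(Q-4)x^2(1-2x)\big\}.$$

Also, $\Phi'=\mu^3(1/\mu)''/\mu'^2$ and $\Phi(\pm\infty)=\pm\infty$. On $(0,1)$, the function $x^2(1-2x)$ has range $(-1,1/27]$.

If $Q<112$, then $\Phi'>0$ everywhere. By (5), $m=2$, and any $a_0$ works.

If $Q=112$, the expression in braces equals $4(1-3x)^2(1+6x)$. Thus $\Phi$ is strictly increasing, and $\Phi'$ has a single double zero, at $v=-\log2$. So $m=4$, attained at $a_0=\Phi(-\log2)$. Translating this zero to the origin gives the model of Remark 4.1. In that model, $\mu(0)=7/6$, $\mu'(0)=7/36$ and $\Phi(0)=6$. The claims about the optimal price in the remark follow from Lemma S.2 and $p^*(a,1)=a-\Phi^{-1}(a)$.

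If $Q>112$, then $\Phi'<0$ somewhere. The unconstrained optimal indices are the maximizers of $(a-v)\mu(v)$, and they satisfy $\Phi(v)=a$. Suppose the maximizer $v^*(a)$ were unique for every $a$. It would be continuous and would tend to $\pm\infty$ with $a$, so it would take every real value. The second-order condition would then give $\Phi'\ge0$ everywhere, a contradiction. Hence some $a_0$ has two maximizers, and $m=\infty$. ∎

**Proof of Proposition 4.2.** Gauss–Radau quadrature for the weight $e^{-x}$ on $[0,\infty)$ provides nodes $0=x_0<x_1<\dots<x_n$ and weights $\nu_i>0$ with

$$\sum_i\nu_ix_i^j=j!\qquad(0\le j\le2n);$$

see Gautschi (2004). Take $\phi=1$ and $\psi=\log F$, where

$$F(v)=\sum_i\nu_ie^{x_iv}=(1-v)^{-1}+O(v^{2n+1}).$$

At $\xi_0=(1,1)$, we have $p=1-v$ and $1-r(p,\xi_0)=N(v)/F(v)$, where

$$N(v)=F(v)-(1-v)F'(v)=\nu_0+\sum_{i=1}^n\nu_i(1-x_i+x_iv)e^{x_iv}=O(v^{2n}).$$

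A nonzero sum $\sum_iP_i(v)e^{x_iv}$, with real polynomials $P_i$ and distinct real $x_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros counted with multiplicity (Pólya and Szegő, 1976). For $N$, this bound is $2n$. So the origin is its only zero, and the order there is exactly $2n$.

Since $N(-\infty)=\nu_0>0$ and the order is even, $N\ge0$. Thus $p=1$ is the unique optimal price and has order $2n$. Take $\mathcal P=[1/2,3/2]$, and let $\mathcal K$ be a small square centered at $\xi_0$. Lemma S.2 gives $m=2n$. ∎

**Proof of Proposition 4.3.** Use the construction of Section S.2 with $k=1$ and $\epsilon=\eta(d/T)^{m/(3m-2)}$. Omit the unused demands from the history.

By Lemma S.2 and Jensen's inequality, each experiment has conditional expected regret at least $cv_0^{m/2}$. By property (a) and (S.3), each experiment with context $e_i$ contributes divergence at most $C\epsilon^{2-2/m}$. Thus, when $R_{1i}(\zeta)\le\epsilon T/d$,

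$$\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta'})\le C\epsilon^{2-2/m}R_{1i}(\zeta)\le C\eta^{3-2/m}\le1/2$$

for small $\eta$. The rest of Step 3 in Section S.2 is unchanged and gives regret at least $\epsilon T/4$. ∎

**Proof of Corollary 4.2.** Choose $r_0$ small. On $\mathcal K^+$, the gap for the full interval is of order $(p-p^*)^2$, and passing to the grid reduces it by at most $C\Delta^2$. The grid moduli therefore satisfy

$$\omega^+(\epsilon)\le C(\sqrt\epsilon+\Delta),\qquad\omega^-(\epsilon)\ge c\sqrt\epsilon-2\Delta.$$

For fixed $a$, equation (5) makes $bp^*$ locally constant in $b$. So $p^*$ is not constant on $\mathcal K^-$. Optimal grid prices lie within $C\Delta$ of $p^*$, so they are not constant either when $\Delta$ is small.

If the optimal grid price were unique throughout the connected set $\mathcal K^-$, it would be continuous and hence constant. Thus some pair has two optimal grid prices, and $\omega^-\ge\Delta$.

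It follows that $\omega^\pm(\epsilon)\asymp\sqrt\epsilon+\Delta$, and Assumption 2.3 holds uniformly in $\Delta$. Therefore $\rho(x)\asymp1\wedge(x^{1/3}+\Delta^{1/2}x^{1/4})$. Theorems 2.1 and 3.1 complete the proof. ∎
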